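\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bW}{\mathbf W}
\newcommand{\bP}{\mathbf P}
\newcommand{\bw}{\mathbf w}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\leaf}{\mathrm{leaf}}
\newcommand{\coarse}{\mathrm{coarse}}
\DeclareMathOperator{\crps}{crps}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Cau}{Cauchy}
\DeclareMathOperator{\val}{val}

\title{Coherent Probabilistic Forecasting Beyond Trees:\\ A Cycle Model and a Tight Computational Barrier}
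\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-down models produce coherent probabilistic forecasts on a tree, but most applications aggregate their time series along several directions at once. In this paper, we ask how close an efficient coherent forecaster can then come to the optimal continuous ranked probability score (CRPS), given the exact distribution of every individual series. The point forecast at the mean is always within a factor of $2$. For any two hierarchies on the same leaves, we present a model that moves Cauchy noise around cycles and is within a factor of $5/3$ at every series simultaneously. For the cross product of two trees of depth two, such as products and stores, we prove that $2$ is the exact threshold: any smaller constant is NP-hard to guarantee. Under a standard assumption the same barrier holds for every end-to-end model of polynomial size, however it is trained. Finally, we show that a randomized top-down method does attain $1+\epsilon$ on cross products of bounded depth when no cell is missing and the score is pooled within each level. Neither of these two conditions can be dropped.
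\end{abstract}

\section{Introduction}
\label{sec:intro}
Large collections of time series are seldom aggregated in only one way. A retailer groups items into departments and stores into states, and needs forecasts for every combination of the two. The M5 and Favorita datasets have this form. Tourist counts are broken down both by region and by purpose of travel. In such applications the forecast should be \emph{probabilistic}, and it should be \emph{coherent}: each sampled scenario should satisfy all the aggregation constraints. Accuracy is usually measured by the CRPS of the individual series.

For point forecasts under squared loss, coherence costs nothing, since an orthogonal projection enforces any linear constraints without increasing the total error \citep{erven}. For probabilistic forecasts there are reconciliation methods \citep{taieb,panagiotelis,zhang} and end-to-end neural models \citep{rangapuram,olivares}. \citet{das} obtained strong results with a top-down model, which samples the root and splits every parent among its children in Dirichlet proportions. Their construction needs a tree, and they leave its extension to other aggregation structures as an open problem. \citet{zambon} recently gave a scalable top-down sampler for grouped series. None of these methods is known to come within a nontrivial factor of the optimal CRPS once hierarchies cross.

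In this paper, we determine what can be guaranteed beyond trees. To separate the cost of coherence from the cost of estimation, we hand the forecaster the true marginal distribution of every series and ask only for a coherent sample. We compare its expected CRPS with that of the marginals themselves. Ratio $1$ is attainable with unlimited computation, because the true joint distribution is coherent. Ratio $2$ is attained by ignoring uncertainty and reporting the means. Table~\ref{tab:summary} shows where efficient forecasters lie between these values.

\begin{table}[ht]
\centering
\caption{\small The infimum of the CRPS ratios that can be guaranteed in polynomial time, assuming $\mathrm{NP}\ne\mathrm{RP}$. Here $\delta_0>0$ is an absolute constant, and depths are fixed in the last two rows.}
\label{tab:summary}
\medskip
\begin{tabular}{l|c|c|l}
\toprule
Structure & At every series & At every level & Theorems\\ \midrule
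One hierarchy & $1$ & $1$ & \ref{thm:topdown}\\
Two hierarchies & in $[1+\delta_0,\,5/3]$ & in $[1+\delta_0,\,5/3]$ & \ref{thm:cycle}, \ref{thm:twohard}\\
Cross product, both depths $\ge2$ & $2$ & $2$ & \ref{thm:main}\\
The same, with no missing cell & $2$ & $1$ & \ref{thm:main}, \ref{thm:topdown}\\
\bottomrule
\end{tabular}
\end{table}

Our first main result is a model for two hierarchies. Coherent vectors are then the circulations of a graph. The optimal CRPS values of the series turn out to satisfy precisely the inequalities under which a theorem of \citet{seymour} writes a weighted graph as a sum of cycles. Placing an independent Cauchy variable on each cycle gives every series the right scale at once. The resulting ratio is at most $5/3$, whatever the size of the hierarchies and whatever the distribution of the data.

Our second main result is that nothing of this kind survives when two trees of depth two are crossed. For every $\epsilon>0$ it is NP-hard to guarantee ratio $2-\epsilon$. Thus, in the worst case, \emph{no efficient coherent probabilistic forecast improves on the point forecast}, even though a perfect incoherent forecast is in hand. The barrier does not depend on the architecture, and more training data does not remove it.

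Additionally, we identify a setting in which the top-down approach does extend. If every pair of leaves of the two trees is present and the CRPS is summed within each level, a randomized top-down method attains $1+\epsilon$. On one and the same structure, the choice between per-level and per-series evaluation therefore moves the threshold from $1$ to $2$.

\section{Background}
\label{sec:background}
We consider one future time step and condition throughout on the history and the covariates.

{\bf Hierarchy.~} A \emph{level} is a partition of the set of leaf series, and its parts are \emph{nodes}. Nodes of different levels are regarded as distinct. A \emph{hierarchy} is a chain of successively finer levels that runs from the total to the individual leaves, and a \emph{family} is a parent together with its children. An aggregation structure is a union of hierarchies that share their top and bottom levels. We write $N$ for its number of nodes.

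Let $\mathcal T_1,\mathcal T_2$ be trees of depths $h_1,h_2$, and call their leaves rows and columns respectively. A \emph{cross product} has as its leaves a set of (row, column) pairs, called \emph{cells}. Its level $(i,j)$ groups the cells by their ancestors at depth $i$ in $\mathcal T_1$ and depth $j$ in $\mathcal T_2$. It is \emph{complete} if every pair is a cell. When $h_2=1$, the levels $(i,0)$ lie on one chain and the levels $(i,1)$ on another, so there are two hierarchies. Tourism-L is an example. M5 is a complete cross product with depths $(3,2)$, and Favorita is an incomplete one with depths $(3,3)$ \citep{zambon}.

{\bf Coherency.~} A vector in $\reals^N$ is \emph{coherent} if its value at each node is the sum of its values at the leaves in that node. The future is a coherent random vector $\bY$. Its coordinate $Y_v$ has distribution function $F_v$ and finite mean $\mu_v$. A forecast is another coherent random vector $\bX$.

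{\bf Evaluation.~} For distribution functions $H,F$ and $y\in\reals$, let
\[
\crps(H,y)=\int\big(H(z)-\ind[y\le z]\big)^2dz,\qquad D(H,F)=\int\big(H(z)-F(z)\big)^2dz .
\]
We allow a random variable to stand for its distribution function. With $Y_v'$ an independent copy of $Y_v$, the expected CRPS at node $v$ is \citep{gneiting}
\[
R_v=G_v+D(X_v,F_v),\qquad\text{where } G_v=\int F_v(1-F_v)=\tfrac12\,\E|Y_v-Y_v'| .
\]
So $G_v$ is the best possible score. For a set $\ell$ of nodes, $R_\ell$ and $G_\ell$ denote sums over $\ell$. A forecast has \emph{series ratio} $\rho$ if $R_v\le\rho G_v$ at every node, and \emph{level ratio} $\rho$ if $R_\ell\le\rho G_\ell$ at every level. The first implies the second. Up to normalization, the $R_\ell$ are the scores reported by \citet{das}.

For every $y$, Jensen's inequality gives $|y-\mu_v|\le\E|y-Y_v'|$, and the triangle inequality gives $G_v\le \E|y-Y_v'|$. Therefore
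\begin{equation}
\E\max\{|Y_v-\mu_v|,\,G_v\}\le 2G_v. \label{eq:max}
\end{equation}
In particular the coherent point forecast $\bX=\bmu$, for which $R_v=\E|Y_v-\mu_v|$, has series ratio $2$.

In computational statements the input is an aggregation structure together with the marginals $F_v$ of some coherent count vector, listed as rational probability vectors on $\{0,\dots,y_{\max}\}$. A \emph{forecaster} is a randomized algorithm that outputs a rational coherent vector $\bX$ in expected polynomial time. We do not require $\bX$ to be nonnegative or integral. This makes our lower bounds stronger, and our upper bounds beyond trees use this freedom.

Earlier work relevant to ours concerns (i) coherent forecasting, (ii) the complexity of marginal problems, and (iii) the combinatorial and complexity-theoretic tools that we build on. We discuss each in Appendix~\ref{app:related}.

\section{The Model}
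\label{sec:model}
Suppose that the structure consists of two hierarchies. Every node then belongs to exactly two families, so we may regard the families as the vertices of a multigraph $\mathcal G$ and the nodes as its edges.

{\bf Modeling Coherence.} Orient the edges down the first hierarchy, across the leaves, and up the second. The total is directed from the top family of the second hierarchy back to the top family of the first. Conservation of flow at a vertex says that a parent equals the sum of its children. Hence the coherent vectors are exactly the circulations of $\mathcal G$. In particular, each cycle $C$ of the undirected graph gives a coherent vector $\chi_C\in\{0,\pm1\}^N$, whose signs record whether an edge is traversed forwards or backwards. In a two-way table, one such vector moves a unit from item $1$ to item $2$ in one store and from item $2$ to item $1$ in another.

{\bf Modeling Uncertainty.} Given a coherent location $\mathbf m$ and weights $\lambda_C\ge0$, the \emph{cycle model} is
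\begin{equation}
\bX=\mathbf m+\sum_C\lambda_C Z_C\,\chi_C,\qquad Z_C\text{ independent standard Cauchy}. \label{eq:model}
\end{equation}
Every sample is coherent. The scales of independent Cauchy variables add, regardless of signs, so
\[
X_v\sim\Cau(m_v,\gamma_v),\qquad \gamma_v=\sum_{C\ni v}\lambda_C ,
\]
where scale $0$ means a point mass. The attainable scales are described by the following theorem.

\begin{theorem}[\citealp{seymour}]\label{thm:seymour}
A nonnegative vector $\gamma$ on the edges of a finite multigraph is a nonnegative combination of indicator vectors of cycles if and only if
\begin{equation}
\gamma_v\le\sum_{v'\in Q\setminus\{v\}}\gamma_{v'}\qquad\text{for every edge cut $Q$ and every $v\in Q$.}\label{eq:cut}
\end{equation}
\end{theorem}

Condition~\eqref{eq:cut} can be checked with one minimum cut computation per edge. For rational $\gamma$, the algorithmic form of Carath\'eodory's theorem therefore finds a decomposition into at most $N$ cycles in polynomial time \citep{gls}; see also \citet{arkin}.

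{\bf Training.} When the marginals are known, we take
\begin{equation}
m_v=\mu_v,\qquad \gamma_v=G_v/\sqrt3. \label{eq:choice}
\end{equation}
When we have only base forecasts $\hat F_v$ with finite means, which need not be compatible with each other, we fix weights $w_v>0$ and solve
\begin{equation}
\min_{\mathbf m,\gamma}\ \sum_v w_v\,D\big(\Cau(m_v,\gamma_v),\hat F_v\big)\quad\text{over coherent $\mathbf m$ and $\gamma\ge0$ satisfying \eqref{eq:cut}.}\label{eq:train}
\end{equation}

{\bf Inference.} We decompose $\gamma$ into cycles once. Each scenario then needs at most $N$ scalar draws.

\section{Theoretical justification for the cycle model}
\label{sec:theory}
The choice \eqref{eq:choice} uses two numbers per series and no information about dependence. The following theorem, proved in Appendix~\ref{app:cycle}, shows that this is enough to break the factor $2$.

\begin{theorem}[CRPS guarantee for two hierarchies]\label{thm:cycle}
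For any two hierarchies and any coherent $\bY$ with finite mean, the scales \eqref{eq:choice} satisfy \eqref{eq:cut}, and the resulting cycle model has
\[
R_v\le\tfrac53\,G_v\qquad\text{at every node }v.
\]
For every $\epsilon>0$, a finite-precision version is a forecaster with bounded support and series ratio $5/3+\epsilon$.
\end{theorem}

The constant is approached by Bernoulli series with a small mean. It is pessimistic for smooth series: at a node with a Gaussian marginal, numerical integration gives a ratio of about $1.05$, against $\sqrt2$ for the point forecast. The guarantee also degrades gracefully with the quality of the base forecasts, as we prove in Appendix~\ref{app:robust}.

\begin{corollary}\label{cor:robust}
The program \eqref{eq:train} is convex. Let $G=\sum_vw_vG_v$, and let $\Delta=\sum_vw_vD(\hat F_v,F_v)$ be the excess CRPS of the base forecasts. The cycle model given by a minimizer satisfies
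\[
\sum_vw_vR_v\le G+\Big(\sqrt{2G/3}+2\sqrt\Delta\Big)^2 .
\]
\end{corollary}

Some constant loss is unavoidable, even for a two-way table. The proof is in Appendix~\ref{app:twohard}.

\begin{theorem}[No approximation scheme for two hierarchies]\label{thm:twohard}
There is $\delta_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no forecaster for cross products of two trees of depth one guarantees $\sum_vR_v\le(1+\delta_0)\sum_vG_v$.
\end{theorem}

\section{A tight barrier for cross products}
\label{sec:barrier}
Consider now a cross product of two trees of depth two. We write ``$\leaf$'' for the level $(2,2)$ and ``$\coarse$'' for the union of the six levels $(i,j)$ with $i+j\le2$. Call an input \emph{simple} if every cell is Bernoulli and every coarse node is constant, so that $G_\coarse=0$. The next theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Optimality of the point forecast]\label{thm:main}
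For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no forecaster satisfies
\begin{equation}
R_\leaf\le(2-\epsilon)\,G_\leaf\qquad\text{and}\qquad R_\coarse\le\delta\,G_\leaf \label{eq:goal}
\end{equation}
on all simple inputs. Consequently, for any fixed depths $h_1,h_2\ge2$, no forecaster has level ratio $2-\epsilon$ on all cross products, and none has series ratio $2-\epsilon$ on all complete cross products.
\end{theorem}

By \eqref{eq:max} the constant $2$ is exact. The slack $\delta$ shows that the obstruction is not caused by demanding zero error on the constant series.

The proof rests on a property of proportions. Suppose that one unit goes to a uniformly random one of $n$ children, and that we are scored on the totals of random subsets of the children. A forecast can create variability in subsets of density $1/2$ by perturbing many proportions slightly. It then creates Gaussian fluctuations of order $\sqrt p$ in subsets of small density $p$, where the optimal CRPS is only of order $p$. A forecast that beats the mean must therefore single out a few children. We arrange that these choices solve a hard labeling problem.

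An end-to-end model might hope to avoid this barrier by learning from joint observations. The following corollary, proved in Appendix~\ref{app:e2e}, rules this out.

\begin{corollary}\label{cor:e2e}
Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every $\epsilon\in(0,1)$ there is a weight $\kappa$ such that the following holds for every $c$ and infinitely many $N$. There is a joint distribution of a covariate $\mathbf x$ and a coherent $\bY$, in which $\mathbf x$ is a simple input with $N$ nodes that lists the conditional marginals of $\bY$ given $\mathbf x$, such that every randomized circuit of size $N^c$ mapping $\mathbf x$ to a coherent vector has
\[
\E_{\mathbf x}\big[R_\leaf+\kappa R_\coarse\big]\ge(2-\epsilon)\,\E_{\mathbf x}\big[G_\leaf+\kappa G_\coarse\big].
\]
\end{corollary}

On this distribution an incoherent model is optimal simply by copying its input.

\section{Where the top-down approach extends}
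\label{sec:topdown}
Theorem~\ref{thm:main} leaves one case open, namely complete cross products scored by level. This case can be solved from the top down. In each family of a tree, choose one child uniformly at random as the \emph{slack} child. For any vector $\bw$ indexed by the nodes, define a coherent vector $\bP\bw$ by keeping the value at the root and setting, for a child $c$ of a parent $p$,
\begin{equation}
(\bP\bw)_c=w_c+\ind[c\text{ is slack}]\,\Big((\bP\bw)_p-\sum_{c'\text{ child of }p}w_{c'}\Big). \label{eq:slack}
\end{equation}
In a large family each child is rarely disturbed, while small families can be coupled exactly. Applying this along both trees gives part (b) below. Part (a) is a standard gluing argument, which we include for comparison. Both are proved in Appendix~\ref{app:topdown}.

\begin{theorem}[Guarantees for top-down sampling]\label{thm:topdown}
(a) For one hierarchy, there is a top-down forecaster with series ratio $1$. (b) For fixed $h_1,h_2$ and $\epsilon>0$, there is a forecaster for complete cross products with level ratio $1+\epsilon$.
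\end{theorem}

In (a) the proportions must depend on the sampled value of the parent, which they do not in the Dirichlet model. To see this, let one child equal $1$ and the other be $\Ber(1/2)$. If the first child is forecast as the parent times an independent proportion, any finite series ratio forces both factors to be constant. The ratio at the second child is then at least $2$.

The algorithm in (b) has a large exponent, and it places rare large corrections on individual cells, which may become negative. It thus also shows how little a pooled marginal score constrains the individual scenarios.

\section{Conclusion}
In this paper, we studied whether coherent probabilistic forecasting extends beyond trees with a guarantee on its CRPS. Two hierarchies admit ratio $5/3$ but no approximation scheme. For cross products of deeper trees, the ratio $2$ of the point forecast is optimal, unless the table is complete and the score is pooled by level.

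We have not determined the exact threshold for two hierarchies, nor whether a ratio below $2$ can be guaranteed there by nonnegative forecasts. Our lower bounds are worst-case statements. They show that any better guarantee on cross products needs assumptions on the data, and it would be valuable to find realistic ones.

\appendix

\section{Related Work}
\label{app:related}
{\bf Coherent Forecasting:~} The guarantees of \citet{erven} and \citet{mint} concern point forecasts. So do those of \citet{sharma}, who treat reconciliation as a network flow problem and prove NP-hardness for the $\ell_0$ loss. \citet{panagiotelis} optimize a proper score over linear reconciliation maps. \citet{zhang} reconcile count distributions by a quadratic program of exponential size, and propose a stepwise heuristic based on partial sums. The closest top-down methods are those of \citet{das} and \citet{zambon}. The latter already conditions each split on the sampled parent, as in Theorem~\ref{thm:topdown}(a). We know of no earlier polynomial-time CRPS ratio below $2$ for crossed hierarchies, and of no earlier lower bound on this ratio.

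{\bf Marginal Problems:~} For a single family with a constant parent, compatibility of the marginals is joint mixability \citep{wang}. Gluing along a tree goes back to \citet{vorobev}. Hardness is known for exact marginal problems \citep{pitowsky} and for several multimarginal transport problems \citep{altschuler}. In our problem the forecast may change every marginal, including its support, and we determine the best achievable score.

{\bf Techniques:~} That two laminar families form a flow network is classical; see \citet{budish}. Cycle moves on tables appear in \citet{diaconis}, and Cauchy variables are a standard way to realize $\ell_1$ norms \citep{indyk}. Our main reduction applies the smoothing construction of \citet{khot} to the coloring game of \citet{feige}. Imposing label consistency by linear equations and decoding large coordinates follows \citet{grsw} and \citet{briet}. The contrast between $p$ and $\sqrt p$ is also the basis of \citet{km}. Our embedding of equations into a table adapts the alternating cycles of \citet{deloera}.

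\section{Proofs}
\label{app:proofs}
We use the following stability property twice. It needs no moment assumption.

\begin{lemma}\label{lem:perturb}
Suppose that $|\tilde X-X|\le\eta$ on an event of probability at least $1-\beta$, and that $\tilde X$ equals a constant $c$ off this event. Then $\crps(\tilde X,y)\le\crps(X,y)+2\eta+2\beta|c-y|$ for every $y$.
\end{lemma}
\begin{proof}
Let $X^\circ$ equal $X$ on the event and $c$ off it. For $z$ outside the interval between $c$ and $y$, replacing $X$ by $X^\circ$ moves the distribution function towards $\ind[y\le z]$. Inside the interval it moves by at most $\beta$. The integrand of the CRPS is $2$-Lipschitz in the distribution function, so this step costs at most $2\beta|c-y|$. The distribution functions of $X^\circ$ and $\tilde X$ are at $L^1$ distance at most $\E|X^\circ-\tilde X|\le\eta$, which costs at most $2\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}
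\label{app:cycle}
Let $Q$ be a cut and $v\in Q$. The difference $\bY-\bY'$ of two independent copies is a circulation, so its net flow across $Q$ vanishes. Hence
\[
|Y_v-Y_v'|\le\sum_{v'\in Q\setminus\{v\}}|Y_{v'}-Y'_{v'}| .
\]
Taking expectations shows that $(G_v)_v$ satisfies \eqref{eq:cut}, and so does $(G_v/\sqrt3)_v$. The vector $\bmu$ is coherent. By Theorem~\ref{thm:seymour} there is a cycle model with $X_v\sim\Cau(\mu_v,G_v/\sqrt3)$ for all $v$. If $G_v=0$, then $X_v=Y_v=\mu_v$ and $R_v=0$. Assume from now on that $G_v>0$.

Let $g(z)=\crps(\Cau(0,1),z)$. Differentiating the definition gives $g'(z)=\frac2\pi\arctan z$. Also $g(0)=\frac2{\pi^2}\int_0^{\pi/2}\frac{\phi^2}{\sin^2\phi}\,d\phi=\frac{2\ln2}\pi$. Thus
\[
g(z)=\frac2\pi\Big(z\arctan z-\tfrac12\ln(1+z^2)+\ln2\Big),\qquad g(\sqrt3)=\frac2{\sqrt3}.
\]
The function $g$ is even, convex and $1$-Lipschitz, so $g(z)\le 2/\sqrt3+(|z|-\sqrt3)_+$. With $\gamma_v=G_v/\sqrt3$ we obtain
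\[
\crps(X_v,y)=\gamma_v\,g\Big(\frac{y-\mu_v}{\gamma_v}\Big)\le\frac23G_v+\big(|y-\mu_v|-G_v\big)_+=\max\{|y-\mu_v|,G_v\}-\frac13G_v .
\]
Averaging over $y\sim F_v$ and applying \eqref{eq:max} gives $R_v\le\frac53G_v$.

For the finite-precision version, decompose the rational vector $(G_v)_v$ into at most $N$ cycles. Write $Z_C=\tan(\pi(U_C-\frac12))$ with $U_C$ uniform on $[0,1]$, and fix a dyadic $\beta'\in[\epsilon/(32N),\epsilon/(16N)]$. If some $U_C$ lies within $\beta'$ of $\{0,1\}$, which has probability at most $\epsilon/8$, output $\bmu$. Otherwise replace each $Z_C/\sqrt3$ by a rational number within $\epsilon/4$ of it. This needs only polynomially many bits of each $U_C$, keeps the output coherent and bounded, and changes $X_v$ by at most $\epsilon G_v/4$. By Lemma~\ref{lem:perturb} and \eqref{eq:max}, $R_v$ increases by at most $\epsilon G_v$. \qed

\subsection{Proof of Corollary~\ref{cor:robust}}
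\label{app:robust}
Up to an additive constant, $D(\Cau(m_v,\gamma_v),\hat F_v)$ is the average of $\gamma_v\,g((y-m_v)/\gamma_v)$ over $y\sim\hat F_v$. This is the perspective of a convex function, so it is jointly convex in $(m_v,\gamma_v)$. The constraints are linear.

For a family of functions $H=(H_v)$, put $\|H\|^2=\sum_vw_v\int H_v^2$. Let $H$ be the marginals of the minimizer and $H^*$ those of \eqref{eq:choice}. Theorem~\ref{thm:cycle} says that $H^*$ is feasible and that $\|H^*-F\|^2\le2G/3$. Therefore
\[
\|H-F\|\le\|H-\hat F\|+\sqrt\Delta\le\|H^*-\hat F\|+\sqrt\Delta\le\sqrt{2G/3}+2\sqrt\Delta .
\]
The claim follows from $\sum_vw_vR_v=G+\|H-F\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:twohard}}
\label{app:twohard}
Both of our reductions start from the following result of \citet{feige}. There is $\psi>0$ such that, for $5$-regular graphs $\Gamma$, it is NP-hard to distinguish \emph{colorable} graphs, which have a proper $3$-coloring, from \emph{far} graphs, in which every $3$-coloring leaves at least a $\psi$ fraction of the edges monochromatic.

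Take a variable $x_{a,c}$ for each vertex $a$ and color $c$, and a variable $x_{e,\phi}$ for each edge $e$ and each of its six proper colorings $\phi$. Impose the equations
\[
\sum_cx_{a,c}=1,\qquad\sum_\phi x_{e,\phi}=1,\qquad x_{a,c}+\sum_{\phi:\,\phi(a)\ne c}x_{e,\phi}=1\quad(a\in e).
\]
Form a table with a row for each variable, a column for each equation, and a cell for each occurrence. Rows and columns have at most six cells. Let $q=1/3$ for vertex variables and $q=1/6$ for edge variables. Give each cell the marginal $\Ber(q)$ and each row with $t$ cells the marginal $t\cdot\Ber(q)$. Each column is the constant $1$, and the total is the number of columns. If $\Gamma$ is colorable, a proper coloring with randomly permuted colors realizes these marginals, so the input is valid.

Let $\eta=1/20$ and $D_v=D(X_v,F_v)$. We claim that $X_v$ is farther than $\eta$ from the support of $F_v$ with probability at most $4\sqrt{D_v/\eta}$. Let $H$ be the distribution function of $X_v$. By Cauchy--Schwarz, the average of $|H-F_v|$ over any interval of length $\eta$ is at most $\sqrt{D_v/\eta}$. The intervals just below and just above the support bound the two tails. If the support is $\{0,t\}$, then $\Pr[\eta<X_v<t-\eta]\le H(z')-H(z)$ for $z\in(0,\eta)$ and $z'\in(t-\eta,t)$, and $F_v(z)=F_v(z')$. Averaging over $z$ and $z'$ completes the claim.

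Color each vertex $a$ by the $c$ whose row $x_{a,c}$ has the largest sampled value. For an edge $e$, consider the rows and cells of the twelve variables of $e$ and its endpoints, and the nine columns that involve only these variables. Suppose that all these nodes are within $\eta$ of their supports. Rounding them preserves the row and column sums, since $7\eta<1$. A rounded row is empty or full, so its cells agree, and the twelve variables receive Boolean values that satisfy the nine equations. Exactly one $x_{e,\phi}$ equals $1$, and the endpoints of $e$ are colored according to $\phi$. So $e$ is properly colored.

Each node is considered for at most five edges, and $\sum_vG_v$ is linear in the number of edges. If $\sum_vD_v\le\delta_0\sum_vG_v$, the claim and Cauchy--Schwarz bound the expected fraction of monochromatic edges by $O(\sqrt{\delta_0})$. For small $\delta_0$ this is at most $\psi/2$. With probability at least $1/2$ we then obtain a coloring which certifies that $\Gamma$ is not far. Stopping the forecaster after a large constant multiple of its expected time bound gives $\mathrm{NP}=\mathrm{RP}$. \qed

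\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix a rational $\theta\in(0,\epsilon/10]$ and put $p=\theta^8/16$. We first analyze a test on one vector of proportions. We then combine it with a two-prover game, embed the result in a cross product, and decode a good forecast into a strategy for the game.

\subsubsection{A test for proportions}
Let $\Omega$ be a set of size $n$, and let $P_q$ be the distribution of a subset that contains each element independently with probability $q$. For $A\subseteq\Omega$ define
\[
\omega(A)=4P_{1/2}(A)+\frac{\theta}{p(1-p)}P_p(A),\qquad\alpha_A=\frac{|A|}n .
\]
Under $P_q$ the mean of $\alpha_A(1-\alpha_A)$ is at most $q(1-q)$, so
\begin{equation}
\sum_A\omega(A)\,\alpha_A(1-\alpha_A)\le1+\theta. \label{eq:opt}
\end{equation}
For a random vector $\nu\in\reals^\Omega$ with $\sum_i\nu(i)=1$, write $\nu(A)=\sum_{i\in A}\nu(i)$ and
\[
\mathcal E(\nu)=\sum_A\omega(A)\,D\big(\nu(A),\Ber(\alpha_A)\big).
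\]
The terms $A=\emptyset$ and $A=\Omega$ vanish.

\begin{lemma}\label{lem:test}
There are rational $\tau,\beta\in(0,1)$ and $B\ge1$, depending only on $\theta$, with the following property. Call a vector \emph{peaked} if
\[
\max_i|\nu(i)|\ge\tau\qquad\text{and}\qquad\sum_i\min\{\nu(i)^2,1\}\le B .
\]
If $\mathcal E(\nu)<1-6\theta$, then $\nu$ is peaked with probability greater than $\beta$.
\end{lemma}

\begin{proof}
We use two classical bounds for independent random variables $\xi_i$, with an absolute integer constant $c_0\ge1$. The first is due to \citet{esseen}: if the $\xi_i'$ are independent copies, then
\begin{equation}
\sup_x\Pr\Big[\sum_i\xi_i\in[x,x+1]\Big]\le c_0\Big(\sum_i\E\min\{(\xi_i-\xi_i')^2,1\}\Big)^{-1/2}. \label{eq:esseen}
\end{equation}
The second is the mean central limit theorem \citep[see][]{goldstein}: if the $\xi_i$ are centered with total variance $V>0$, then
\begin{equation}
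\int\Big|\Pr\Big[\sum_i\xi_i\le z\Big]-\Phi\big(z/\sqrt V\big)\Big|\,dz\le\frac{c_0}V\sum_i\E|\xi_i|^3 , \label{eq:clt}
\end{equation}
where $\Phi$ is the standard normal distribution function.

Set $\tau=p/(4c_0)$, $\beta=p/16$, $L=\lceil4/\beta^2\rceil$ and $B=8c_0^2(2L+1)^2$. Suppose that $\mathcal E(\nu)\le1$ and that $\nu$ is peaked with probability at most $\beta$. We show that $\mathcal E(\nu)\ge1-6\theta$.

For $q\in\{1/2,p\}$, let $H_q$ be the distribution function of $\nu(A)$ when $A\sim P_q$ is independent of $\nu$, and put $D_q=D(H_q,\Ber(q))$. The mixture of $\Ber(\alpha_A)$ over $A\sim P_q$ is $\Ber(q)$, and $D$ is jointly convex. With $s=\sqrt{p(1-p)}$, this gives
\begin{equation}
4D_{1/2}+\theta D_p/s^2\le\mathcal E(\nu)\le1. \label{eq:jensen}
\end{equation}

{\it Large coordinates are rare.} Integrating over $[-L,0)$ and $[1,1+L]$ shows that $LH_{1/2}(-L)^2$ and $L(1-H_{1/2}(1+L))^2$ are both at most $D_{1/2}\le1/4$. So for $A\sim P_{1/2}$,
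\[
\Pr\big[\nu(A)\notin(-L,1+L]\big]\le L^{-1/2}\le\beta/2 .
\]
For a fixed $\nu$ with $\sum_i\min\{\nu(i)^2,1\}>B$, apply \eqref{eq:esseen} to $\xi_i=\nu(i)\ind[i\in A]$. It bounds the probability of $\nu(A)\in(-L,1+L]$ by $c_0(2L+1)\sqrt{2/B}=1/2$. Such vectors therefore have total probability at most $\beta$. Adding the peaked vectors, we get $\Pr[\max_i|\nu(i)|\ge\tau]\le2\beta$.

{\it Both densities see the same Gaussian mixture.} Let $\sigma=\|\nu\|_2>0$, let $Z$ be an independent standard Gaussian, and let $N_q$ be the distribution function of $q+\sqrt{q(1-q)}\,\sigma Z$. For a fixed $\nu$ with $\max_i|\nu(i)|<\tau$, apply \eqref{eq:clt} to $\xi_i=\nu(i)(\ind[i\in A]-q)$. These variables sum to $\nu(A)-q$, and the right side of \eqref{eq:clt} is at most $c_0\tau$ because $|\xi_i|\le\tau$. Averaging over $\nu$ gives $\int_{-1}^1|H_q-N_q|\le c_0\tau+4\beta=p/2$. Hence
\begin{equation}
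\int_{-1}^1\big(N_q(z)-\Pr[\Ber(q)\le z]\big)^2dz\le D_q+p. \label{eq:gauss}
\end{equation}

{\it The sparse sets force the mixture to be narrow.} Let $t=\Pr[\sigma Z\le-\theta]=\Pr[\sigma Z\ge\theta]$. We have $N_p\ge t$ on $[p-s\theta,0)$, where the Bernoulli distribution function is zero. This interval has length at least $s\theta/2$, because $p/s\le\theta/2$. By \eqref{eq:gauss} and \eqref{eq:jensen},
\[
t^2s\theta/2\le s^2/\theta+p\le2s^2/\theta .
\]
Since $s\le\theta^4/4$, it follows that $t^2\le4s/\theta^2\le\theta^2$.

{\it A narrow mixture gains almost nothing on the dense sets.} For $z\in[0,1)$ with $|z-\frac12|\ge\theta/2$, we now have $|N_{1/2}(z)-\frac12|\ge\frac12-\theta$. By \eqref{eq:jensen} and \eqref{eq:gauss},
\[
\mathcal E(\nu)\ge4D_{1/2}\ge(1-\theta)(1-2\theta)^2-4p\ge1-6\theta. \qedhere
\]
\end{proof}

\subsubsection{The game}
Let $\Gamma$ be a $5$-regular graph as in Appendix~\ref{app:twohard}, and let $r\le k$ be constants. A verifier draws a uniformly random $k$-tuple $u$ of edges. It forms a second question $w$ by choosing a uniformly random set of $r$ positions and replacing the edge in each by a random endpoint. The first prover answers $u$ with a proper coloring of each of its $k$ edges separately. We identify these answers with a set $\Omega$ of size $n=6^k$. The second prover answers $w$ with a color for each of its vertices and a proper coloring of each of its edges. The provers win if the second answer is the restriction $\pi_{uw}(i)$ of the first answer $i$. Let $U$ be the set of first questions. We need three facts.

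\begin{itemize}[leftmargin=*]
\item Each map $\pi_{uw}$ is onto and $d$-to-one, where $d=2^r$.
\item Given $u$, two distinct answers have the same image with probability at most $r/k$ over $w$. Indeed, they differ in some position, and that position must be chosen.
\item If $\Gamma$ is far, the provers win with probability at most $2^{-c_1r}$, for an absolute constant $c_1>0$. To see this, note that the game with $k=r=1$ has value at most $1-\psi/2$. After conditioning on the chosen positions and on the edges elsewhere, a strategy for our game yields one for the $r$-fold parallel repetition of that game. The theorem of \citet{raz} states that the value of such a repetition decays exponentially in $r$, at a rate depending only on the gap $\psi/2$ and the number of answers.
\end{itemize}

Put $\zeta=\theta\beta\tau^2/(64B)$. Choose $r\ge1$ with $2^{-c_1r}\le\zeta$, and then $k$ so large that
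\begin{equation}
(64Bd^2/\tau^2)^2\,r/k\le1/2\qquad\text{and}\qquad n>1/\tau. \label{eq:k}
\end{equation}

\subsubsection{The cross product}
Introduce a variable $x_{u,A}$ for each $u\in U$ and each nonempty proper subset $A\subset\Omega$, and a variable $z_{w,j}$ for each second question $w$ and each answer $j$ to it. Let $M$ be a large constant such that every $M\omega(A)$ is an integer. The \emph{equations of $u$} are
\begin{align}
x_{u,A}+\sum_{i\notin A}x_{u,\{i\}}&=1&&\text{for each }A,\label{eq:a}\\
z_{w,j}+x_{u,\Omega\setminus\pi_{uw}^{-1}(j)}&=1&&\text{for each $w$ that can be paired with $u$, and each }j,\label{eq:b}\\
x_{u,A}+x_{u,\Omega\setminus A}&=1&&\text{in $M\omega(A)$ separate copies, for each }A.\label{eq:c}
\end{align}
Each variable occurs in at least two equations and in at most a constant number, and never twice in the same equation.

The tree $\mathcal T_1$ has one node at depth one for each variable $x$. If $x$ has $t$ occurrences, the children of this node are rows $(x,i)$ with $i\in\mathbb Z/t\mathbb Z$. The tree $\mathcal T_2$ has one node at depth one for each equation $e$, whose children are two columns $(e,+)$ and $(e,-)$. If the $i$-th occurrence of $x$ is in $e$, we create
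\[
\text{a \emph{positive} cell at }\big((x,i),(e,+)\big)\qquad\text{and a \emph{negative} cell at }\big((x,i+1),(e,-)\big).
\]
These two cells make up a node of level $(1,1)$, which we call a \emph{block}. Each row also consists of one positive and one negative cell. The rows and blocks of $x$ thus link its $2t$ cells into a single alternating cycle.

Positive cells are meant to hold $x$ and negative cells $1-x$. Accordingly, we give them the marginals $\Ber(q_x)$ and $\Ber(1-q_x)$, where $q_x=\alpha_A$ for $x=x_{u,A}$ and $q_x=d/n$ for $x=z_{w,j}$. Each row, each block and each column $(e,+)$ is the constant $1$. The column $(e,-)$ is the number of terms of $e$ minus one. The other coarse nodes are sums of these constants. The nodes of levels $(2,1)$ and $(1,2)$ are single cells. All the marginals are now specified, and the construction takes polynomial time.

{\it Validity.} Suppose that $\Gamma$ is colorable. Fix a proper coloring, and permute its colors independently and uniformly in each of the $k$ positions. This assigns answers $i_u$ and $j_w$ to all questions. They always win, and each is uniformly distributed. Set $x_{u,A}=\ind[i_u\in A]$ and $z_{w,j}=\ind[j_w=j]$. These values satisfy \eqref{eq:a}--\eqref{eq:c} and give a coherent count vector with exactly the stated marginals. So we have a valid simple input.

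{\it The optimal score.} Each copy of \eqref{eq:c} has four cells, each with $G_v=\alpha_A(1-\alpha_A)$. The number of cells in the other equations of $u$ does not depend on $M$. By \eqref{eq:opt}, we can fix $M$ so large that
\begin{equation}
G_\leaf\le4M(1+2\theta)|U|. \label{eq:Gleaf}
\end{equation}

\subsubsection{From a forecast to proportions}
Let $\bX$ be coherent and satisfy \eqref{eq:goal}. We will choose a small rational $\eta>0$, and then $\delta$. Below, $O(\cdot)$ hides constants that depend on the parameters already fixed, but not on $\eta$, $\delta$ or $\Gamma$.

Say that $u$ \emph{inspects} the columns of its equations, and all rows and blocks of the variables that occur in those equations. Call $u$ \emph{good} if $\bX$ is within $\eta$ of the prescribed constant at every inspected node. Let $\beta_u$ be the probability that $u$ is not good. At a node with prescribed constant $c$,
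\[
R_v\ge\eta\Pr[X_v<c-\eta]^2+\eta\Pr[X_v>c+\eta]^2\ge\tfrac\eta2\Pr[|X_v-c|>\eta]^2 .
\]
Each $u$ inspects $O(1)$ nodes, each node is inspected $O(1)$ times, and $R_\coarse=O(\delta|U|)$. A union bound and Cauchy--Schwarz give
\begin{equation}
\frac1{|U|}\sum_u\beta_u=O\big(\sqrt{\delta/\eta}\big). \label{eq:bad}
\end{equation}

Write $[x]$ for the value of $\bX$ at the first positive cell of $x$. If $u$ is good, define
\[
\nu_u(i)=[x_{u,\{i\}}]+\frac1n\Big(1-\sum_{i'}[x_{u,\{i'\}}]\Big).
\]
Otherwise set $\nu_u(i)=1/n$. In both cases the coordinates sum to $1$.

Suppose that $u$ is good and that $x$ occurs in one of its equations. Consecutive cells on the cycle of $x$ sum to within $\eta$ of $1$. So all positive cells of $x$ equal $[x]+O(\eta)$, and all negative cells equal $1-[x]+O(\eta)$. The column sums then show that the values $[x]$ satisfy the equations of $u$ up to $O(\eta)$. Equation \eqref{eq:a} with $|A|=1$ gives $\sum_i[x_{u,\{i\}}]=1+O(\eta)$. Using \eqref{eq:a} for general $A$, and then \eqref{eq:b}, we obtain
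\begin{equation}
[x_{u,A}]=\nu_u(A)+O(\eta),\qquad[z_{w,j}]=\nu_u\big(\pi_{uw}^{-1}(j)\big)+O(\eta). \label{eq:close}
\end{equation}

Consider a copy of \eqref{eq:c}. Two of its cells have marginal $\Ber(\alpha_A)$, and they are within $O(\eta)$ of $\nu_u(A)$ when $u$ is good. When $u$ is not good, $\nu_u(A)$ is the constant $\alpha_A\in[0,1]$. Lemma~\ref{lem:perturb}, averaged over $y\sim\Ber(\alpha_A)$, gives for each of these cells $v$
\[
D\big(\nu_u(A),\Ber(\alpha_A)\big)\le D(X_v,F_v)+O(\eta+\beta_u).
\]
The same bound holds for the other two cells, by the reflection $y\mapsto1-y$. Sum over all copies and all $u$. By \eqref{eq:goal}, \eqref{eq:Gleaf} and \eqref{eq:bad},
\[
\frac1{|U|}\sum_u\mathcal E(\nu_u)\le\frac{R_\leaf-G_\leaf}{4M|U|}+O\big(\eta+\sqrt{\delta/\eta}\big)\le(1-\epsilon)(1+2\theta)+O\big(\eta+\sqrt{\delta/\eta}\big).
\]
Choose $\eta$ and then $\delta$ so that the last error term is at most $\theta$ and the errors in \eqref{eq:close} are at most $\tau/8$. Since $\epsilon\ge10\theta$, the average is then at most $1-7\theta$. By Markov's inequality, $\mathcal E(\nu_u)<1-6\theta$ for at least a $\theta$ fraction of the questions $u$. Lemma~\ref{lem:test} yields
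\begin{equation}
\Pr_{\bX,u}[\nu_u\text{ is peaked}]\ge\theta\beta. \label{eq:peaked}
\end{equation}

\subsubsection{From proportions to a strategy}
A sample $\bX$ defines the following strategy. The first prover answers an index $i_u$ that maximizes $|\nu_u(i)|$. The second answers a uniformly random element of
\[
\Lambda_w=\big\{j:\ |[z_{w,j}]|\ge\tau/2\big\},
\]
or a fixed answer if this set is empty. Let $\val(\bX)$ be the winning probability. It can be computed from $\bX$ in polynomial time. If $\Gamma$ is far, then $\val(\bX)\le\zeta$ for every vector $\bX$.

Fix a sample and a question $u$ for which $\nu_u$ is peaked. Then $u$ is good, since $1/n<\tau$. The set $S=\{i:|\nu_u(i)|\ge\tau/(8d)\}$ has at most $64Bd^2/\tau^2$ elements. By \eqref{eq:k}, the map $\pi_{uw}$ is injective on $S$ with probability at least $1/2$ over $w$. Suppose that it is. Each fiber $\pi_{uw}^{-1}(j)$ then contains at most one element of $S$, and its other elements contribute at most $\tau/8$ in total. By \eqref{eq:close}, $[z_{w,j}]$ is within $\tau/4$ of the value of $\nu_u$ at that element, or within $\tau/4$ of zero if there is none.

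This has two consequences. First, $\pi_{uw}(i_u)\in\Lambda_w$. Second, every $j\in\Lambda_w$ has a preimage $i$ with $|\nu_u(i)|\ge\tau/4$, so $|\Lambda_w|\le16B/\tau^2$. Together with \eqref{eq:peaked},
\[
\E\val(\bX)\ge\theta\beta\cdot\frac12\cdot\frac{\tau^2}{16B}=2\zeta .
\]
Since $\val\le1$, we have shown that
\begin{equation}
\text{\eqref{eq:goal} implies }\Pr[\val(\bX)>\zeta]\ge\zeta. \label{eq:decode}
\end{equation}

Now suppose that a forecaster satisfies \eqref{eq:goal} on all simple inputs. Run it on the input built from $\Gamma$, stop it after $2/\zeta$ times its expected time bound, and accept if it has produced a vector with $\val(\bX)>\zeta$. Colorable graphs are accepted with probability at least $\zeta/2$, and far graphs never are. Hence $\mathrm{NP}=\mathrm{RP}$.

Finally, level ratio $2-\epsilon$ implies \eqref{eq:goal} on simple inputs, because $G_\coarse=0$. Larger depths are obtained by repeating levels of the two trees. For the statement about complete cross products, add every missing pair as a cell that is identically zero. A forecast with finite series ratio vanishes on these cells almost surely, so it is a forecast for the original input with the same ratio. \qed

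\subsection{Proof of Corollary~\ref{cor:e2e}}
\label{app:e2e}
Use the construction of Appendix~\ref{app:main} with $\epsilon/2$ in place of $\epsilon$, and let $\kappa=2/\delta$. The bound $R_\leaf+\kappa R_\coarse\le(2-\epsilon/2)G_\leaf$ then implies \eqref{eq:goal} for that construction. Both $N$ and $G_\leaf$ depend only on the number of vertices of $\Gamma$, and $N$ grows polynomially with it. Any distribution on colorable graphs of a given size defines a joint distribution of $(\mathbf x,\bY)$ of the required form.

Suppose that the corollary fails for some $c$. Then for every large enough size and every such distribution, some circuit of size $N^c$ has expected score below $(2-\epsilon)G_\leaf$. By Markov's inequality, its score is at most $(2-\epsilon/2)G_\leaf$ with probability at least $\epsilon/4$ over the graph. By \eqref{eq:decode}, we can fix its random bits so that it achieves $\val>\zeta$ with probability at least $\epsilon\zeta/4$ over the graph. Say that the resulting circuit certifies these graphs.

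Apply this repeatedly to the uniform distribution on the colorable graphs that are not yet certified. Each round removes a constant fraction of them, so polynomially many circuits certify them all. No circuit certifies a far graph. Thus the gap problem has circuits of polynomial size, and $\mathrm{NP}\subseteq\mathrm{P/poly}$. \qed

\subsection{Proof of Theorem~\ref{thm:topdown}}
\label{app:topdown}
\subsubsection{One hierarchy}
Consider a family with parent $p$ and children $c_1,\dots,c_k$. Form a network with vertices $(i,s)$, for $0\le i\le k$ and $0\le s\le y_{\max}$, and arcs $(i-1,s)\to(i,s+t)$ for $t\ge0$. We seek a unit flow from $(0,0)$ to layer $k$ with two properties: the arcs into layer $i$ with increment $t$ carry $\Pr[Y_{c_i}=t]$ in total, and the vertex $(k,s)$ receives $\Pr[Y_p=s]$. This is a linear program of polynomial size. It is feasible, because the partial sums of the true children trace out such a flow.

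Sample the root from its marginal. Given the value $s$ of a parent, walk backwards from $(k,s)$, choosing arcs in proportion to their flow, and assign the increments to the children. They sum to $s$. If the parent has the correct marginal, each arc is used with probability equal to its flow, so each child has the correct marginal too. By induction $R_v=G_v$ at every node.

\subsubsection{Complete cross products}
Let $L=(h_1+1)(h_2+1)$ be the number of levels, and let $K=\lceil20L/\epsilon\rceil$. The nodes are the pairs $v=(v_1,v_2)$ of nodes of the two trees. In each tree, delete the edges of every family with more than $K$ children. This cuts $\mathcal T_i$ into rooted \emph{pieces} with at most $K^{h_i}$ leaves each.

For each pair of pieces, one from each tree, find a joint distribution on their pairs of nodes that has the prescribed marginals and is coherent within the pair of pieces. This is a linear program with at most $(y_{\max}+1)^{K^{h_1+h_2}}$ variables, and the true distribution shows that it is feasible. Sampling each of these distributions gives a vector $\bW$ with $W_v\sim F_v$ for all $v$. Independently draw the operators $\bP_1,\bP_2$ of \eqref{eq:slack} for the two trees, and output
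\[
\bX=(\bP_1\otimes\bP_2)\bW .
\]
This vector is coherent along each tree. Since no cell is missing, it is coherent for the cross product.

Suppose that the root of the piece containing $v_i$ is not a slack child. By \eqref{eq:slack}, $(\bP_i\bw)_{v_i}$ then depends only on the coordinates of $\bw$ in that piece, and it equals $w_{v_i}$ if $\bw$ is coherent within the piece. If this holds for both $i=1$ and $i=2$, then $X_v=W_v$. The root of a piece is slack with probability at most $1/K$, so $\Pr[X_v\ne W_v]\le2/K$. Bounding the squared $L^2$ distance between the distribution functions by the product of their $L^\infty$ and $L^1$ distances gives
\begin{equation}
D(X_v,F_v)\le\frac2K\,\E|X_v-W_v|. \label{eq:rare}
\end{equation}

On one tree, let $\|\bw\|_i$ be the $\ell_1$ norm of the coordinates at depth $i$. From \eqref{eq:slack},
\[
\|\bP\bw-\bw\|_i\le\|\bP\bw-\bw\|_{i-1}+\|\bw\|_{i-1}+\|\bw\|_i,\qquad\text{and hence}\qquad\|\bP\bw\|_i\le2\sum_{i'\le i}\|\bw\|_{i'} .
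\]
The operators fix coherent vectors, so $\bX-\bmu=(\bP_1\otimes\bP_2)(\bW-\bmu)$. Apply the last bound along both trees. For a level $\ell=(i,j)$,
\[
\sum_{v\in\ell}\E|X_v-\mu_v|\le4\sum_{i'\le i,\,j'\le j}\ \sum_{v\in(i',j')}\E|W_v-\mu_v|\stackrel{\text{(a)}}\le8\sum_{i'\le i,\,j'\le j}G_{(i',j')}\stackrel{\text{(b)}}\le8L\,G_\ell ,
\]
where (a) is \eqref{eq:max}, and (b) holds because, by the triangle inequality, refining a level cannot decrease its total $G$. Also $\sum_{v\in\ell}\E|W_v-\mu_v|\le2G_\ell$. Substituting both bounds into \eqref{eq:rare} gives $R_\ell-G_\ell\le20L\,G_\ell/K\le\epsilon\,G_\ell$. \qed

\end{document}
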